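# The complexity of finding a local optimum of the concave piecewise linear network flow problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** The local optimality of a nondegenerate vertex of the concave piecewise linear network flow problem (CPLNFP) can be checked in polynomial time. This paper studies the complexity of *finding* a local optimum. On networks of bounded treewidth, a scaling algorithm finds one in polynomial time if the integer slopes are polynomially bounded, although the global problem is then still NP-hard. With slopes and capacities given in binary, the problem is PLS-complete, even on planar networks of treewidth three with at most two segments per arc. On general networks, with degeneracy allowed, it is strongly NP-hard. For acyclic single-source uncapacitated networks in which no vertex has a flow at a breakpoint, we obtain an exact threshold. The problem is polynomial if every directed path contains at most one breakpoint. It is PLS-complete if two are allowed, even when all vertices are nondegenerate. On the latter networks the dynamic cost updating procedure can take exponentially many iterations from a suitable initial choice of segments.

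**Keywords:** concave piecewise linear; network flow problem; local optimum; PLS-completeness; treewidth

**Mathematics Subject Classification:** 90B10, 90C26, 68Q17

## 1. Introduction

Economies of scale make the costs in transportation, facility location and production planning concave, and price breaks make them piecewise linear. Let $G=(N,A)$ be a directed network with $m$ arcs, supplies $b_i$ and capacities $u_a$. The concave piecewise linear network flow problem (CPLNFP) is

$$
\begin{aligned}
\min\ & f(x)=\sum_{a\in A}f_a(x_a)\\
\text{s.t. } & \sum_{a\text{ leaves }i}x_a-\sum_{a\text{ enters }i}x_a=b_i,\quad \forall i\in N,\\
& 0\le x_a\le u_a,\quad \forall a\in A,
\end{aligned}
\tag{1.1}
$$

where each $f_a$ is continuous, concave and piecewise linear, and is given by its breakpoints and slopes. A feasible flow is a *local optimum* if no feasible flow in some Euclidean neighbourhood of it is cheaper.

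The global problem is NP-hard even on very narrow networks [1], so practical methods aim at local optima. They include searches over adjacent extreme flows [2, 3], dynamic slope scaling [4] and the dynamic cost updating procedure (DCUP) [5]. DCUP reaches a local optimum provided that it meets no *active arc*, that is, no arc whose flow is at a breakpoint. Nie, Wang and Huang [6], motivated by the need for local optima, showed that a nondegenerate vertex can be tested in polynomial time however many arcs are active. A test certifies a local optimum, but it does not tell us how long it takes to reach one.

The natural framework for that question is the class PLS [7]. PLS-completeness is known for discrete neighbourhoods, such as flips in max-cut [8], path changes in congestion games [9] and swaps in facility location [10]. Such moves jump over cost barriers, whereas a Euclidean neighbourhood cannot, so these results do not apply to (1.1). Exponentially long local searches are known at pathwidth three [11], but in a setting where a global optimum is easy to find. Among continuous problems, finding a local minimizer of a quadratic function over a polytope is NP-hard [12], and finding a mixed equilibrium of a linear network congestion game is CLS-complete [13]. Neither result concerns separable piecewise linear costs. Finally, the local test at a degenerate vertex is essentially the detection of negative cycles in mixed graphs, which is NP-complete [14]; see also [15].

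In this paper, we determine the complexity of finding a local optimum in the following cases. All data are integers.

| Instances | Finding a local optimum |
|---|---|
| Bounded treewidth; slopes or capacities polynomially bounded | polynomial (Theorem 1) |
| Planar, treewidth at most three; data in binary | PLS-complete (Theorem 2) |
| Acyclic, single-source, uncapacitated, no active arc at any vertex; at most one breakpoint per directed path | polynomial (Theorem 3) |
| The same with at most two breakpoints per directed path, even if nondegenerate | PLS-complete (Theorem 4) |
| General networks, degeneracy allowed | strongly NP-hard (Theorem 5) |

All the hardness results need only two segments per arc. Theorem 4 holds under the assumptions of both [5] and [6]. Hence, even where their tests apply, a local optimum cannot be found in polynomial time unless every problem in PLS can be solved in polynomial time.

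After the preliminaries, Section 3 treats bounded treewidth, Section 4 networks without active arcs, and Section 5 general networks.

## 2. Preliminaries

### 2.1. Basic concepts

Instances are assumed feasible. Parallel arcs are allowed, and planarity and treewidth refer to the underlying undirected graph. Let $C$ be the largest absolute slope and $U$ the largest capacity. Since the data are integers, every vertex of the feasible domain is integral.

Choosing one segment of each $f_a$ and extending it linearly gives a linear network flow problem (NFP). It is *associated with* $x$ if each chosen segment contains $x_a$. Its objective majorizes $f$ and equals $f$ at $x$. This gives the following property; compare [6, Theorem 1].

**Property 1.** *A local optimum is optimal for every linear NFP associated with it. Conversely, a flow without active arcs that is optimal for its associated linear NFP is a local optimum.*

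A *cycle* is the vector in $\{0,\pm1\}^A$ of a simple undirected cycle traversed in one direction. Every circulation $d$ is a positive combination of at most $m$ cycles that *conform* to it, meaning that their nonzero entries have the signs of the corresponding entries of $d$. The coefficients can be chosen integral if $d$ is integral [16].

**Lemma 1.** *An integral feasible flow $x$ is a local optimum if and only if $f(x+d)\ge f(x)$ for every cycle $d$ such that $x+d$ is feasible.*

*Proof.* Each $f_a$ is linear between consecutive integers. Hence, for $\|e\|_\infty\le1$, the difference $f(x+e)-f(x)$ is positively homogeneous in $e$ and additive over conforming decompositions. If $x+e$ is feasible and the cycle $d$ conforms to $e$, then $x+d$ is feasible, because $x$ and the bounds are integral. Both implications follow. □

**Lemma 2.** *Number the arcs $1,\dots,m$, multiply all slopes by $2^{m+1}$, and add $2^i$ to the slopes of arc $i$. For every choice of segments, every nonzero vector in $\{0,\pm1\}^A$ then has nonzero linear cost. Every local optimum of the new instance is a vertex and is a local optimum of the original instance.*

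*Proof.* A nonempty signed sum of distinct numbers from $2,4,\dots,2^m$ is nonzero and has absolute value below $2^{m+1}$. This proves the first claim. It also shows that a cycle improving an integral flow in the original instance still improves it in the new one. If $x$ is not a vertex, then $x\pm\varepsilon d$ are feasible for some cycle $d$ and some $\varepsilon>0$. Thus $x$ is not optimal for an associated linear NFP. Property 1 and Lemma 1 complete the proof. □

### 2.2. Polynomial local search

A problem is in PLS if its solutions have polynomial length and there are polynomial algorithms that produce an initial solution, evaluate a solution, and either find a better neighbour or report that there is none [7]. A reduction must map every local optimum of the constructed instance to a local optimum of the given one. When a class of instances is defined by a promise, membership in PLS means that these algorithms have the required behaviour on that class.

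We reduce from local max-cut, which is PLS-complete [8]. The input is a graph on $\{1,\dots,\nu\}$ with positive integer edge weights $w_{ij}$. The task is to find a cut $v\in\{0,1\}^\nu$ whose weight cannot be increased by flipping one bit.

## 3. Networks of bounded treewidth

### 3.1. A scaling algorithm

**Lemma 3.** *Fix $k$. On a network of treewidth at most $k$, a separable function $\sum_a g_a(d_a)$, with $g_a$ tabulated and possibly infinite, can be minimized over the integral circulations with $\|d\|_\infty\le\rho$ in time polynomial in $\rho$ and the input length.*

*Proof.* Compute a binary tree decomposition of width at most $k$ [17], and assign each arc to one bag containing its ends. Process the bags from the leaves upwards. A state records, for each node of the current bag, its net outflow on the arcs processed so far. A node may leave the bag only with net outflow zero. There are at most $(2m\rho+1)^{k+1}$ states per bag, and we store the least cost of each. □

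By Lemmas 1 and 3 with $\rho=1$, we can test any integral flow and improve it if it fails. Thus, for bounded treewidth, finding a local optimum is in PLS, whether or not the instance is degenerate.

Algorithm 1 combines proximity scaling, as used for convex costs in [18], with the distance penalty of Ekeland's variational principle [19]. The penalties keep successive minimizers close together, and their total strength is too small to hide an improving cycle.

---

**Algorithm 1** Find a local optimum on a network of bounded treewidth.

**Require:** an integral feasible flow $x^0$.

- Set $\tau=\max\{1,\lceil\log_2U\rceil\}$, $\eta=1/(2m\tau)$, $\rho=4(C+1)m^3\tau$ and $\Phi_0=f$.
- **For** $i=1,\dots,\tau$ **do**
  - Set $\delta_i=2^{\tau-i}$ and $\Phi_i(x)=\Phi_{i-1}(x)+\eta\|x-x^{i-1}\|_1$.
  - Let $x^i$ minimize $\Phi_i$ over the feasible flows $x^{i-1}+\delta_id$, where $d$ is an integral circulation with $\|d\|_\infty\le\rho$.
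- **Return** $x^\tau$.

---

**Theorem 1.** *For fixed treewidth, Algorithm 1 finds a local optimum in time polynomial in the input length and $C$. A local optimum can also be found in time polynomial in the input length and $U$.*

*Proof.* The second statement follows from Lemma 3 with $\rho=U$, which even gives a global optimum. Lemma 3 also gives the running time of Algorithm 1, since each $\Phi_i$ is separable.

Put $\delta_0=2^\tau$ and $e_i=(C+1)m^2\delta_i$. We show by induction that $\Phi_i(x^i)$ exceeds the minimum of $\Phi_i$ over all integral feasible flows by at most $e_i$. For $i=0$, the excess is at most $CmU\le e_0$.

For $i\ge1$, let $x^*$ attain that minimum. Then

$$
\Phi_{i-1}(x^*)+\eta\|x^*-x^{i-1}\|_1=\Phi_i(x^*)\le\Phi_i(x^{i-1})=\Phi_{i-1}(x^{i-1})\le\Phi_{i-1}(x^*)+e_{i-1}.
$$

Hence $\|x^*-x^{i-1}\|_1\le e_{i-1}/\eta=\rho\delta_i$. Decompose $x^*-x^{i-1}$ into at most $m$ conforming cycles, and round their coefficients down to multiples of $\delta_i$. The resulting flow $x'$ lies coordinatewise between $x^{i-1}$ and $x^*$, so it is a candidate in iteration $i$. Moreover, $\|x'-x^*\|_1\le m^2\delta_i$. Since $\Phi_i$ is $(C+1)$-Lipschitz in this norm, the induction is complete.

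In the last iteration $\delta_\tau=1$, so $x'=x^*$. Thus $x^\tau$ minimizes $\Phi_\tau$ exactly over the integral feasible flows. For any cycle $d$ with $x^\tau+d$ feasible,

$$
f(x^\tau+d)-f(x^\tau)\ge-\tau\eta m=-\tfrac12 .
$$

The left side is an integer, hence nonnegative, and Lemma 1 applies. □

The global problem remains NP-hard for bounded treewidth and $C=1$. Indeed, parallel arcs with capacities $2a_i$ and costs $\min\{z,2a_i-z\}$ can carry $2b$ units at cost zero exactly when some of the $a_i$ sum to $b$.

### 3.2. Costs with exponentially many segments

We next prepare the proof that Theorem 1 cannot be extended to binary data unless PLS is tractable.

A *generalized network* may have arbitrary integer lower bounds and arbitrary continuous arc costs. Shifting the flow of an arc by an integer changes only bounds and supplies, and we do so freely. A cost is *explicit* if it is piecewise linear and given by a list of integer breakpoints and slopes.

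**Definition 1.** *A network $G'$ simulates $G$ if there is a continuous map $\iota$ from the feasible flows of $G$ to those of $G'$ such that:*

1. *$\iota$ changes the cost by a constant;*
2. *every local optimum of $G'$ equals $\iota(x)$ for some $x$;*
3. *$x$ can be read off from $\iota(x)$ in polynomial time, and is integral if $\iota(x)$ is.*

In this situation, $x$ is a local optimum of $G$ whenever $\iota(x)$ is one of $G'$. We may therefore apply simulations in succession. The first one is a standard transformation; compare [20].

**Lemma 4.** *An arc with an explicit cost can be simulated, using series and parallel extensions, by arcs with concave costs of at most two segments.*

*Proof.* Shift the lower bound to zero. Up to a constant, the cost is a convex piecewise linear function plus terms $-\Delta\max\{0,z-\lambda\}$ with $\Delta>0$. Put these summands on arcs in series. Replace the convex arc by parallel linear arcs, one for each segment. At a local optimum, the parallel arcs are filled in order of increasing slope. This filling is continuous in $z$ and reproduces the convex cost. □

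The next gadget is a bridge rectifier. Nested bridges go back to Zadeh [21], and Disser and Skutella [22] used related networks to encode computations. Here a concave arc cancels the convex kink of each bridge exactly, so that the bridge creates no cost barrier.

**Lemma 5.** *Let an arc have cost $\varphi(|z-c|)$, where $c$ is an integer and $\varphi$ has Lipschitz constant less than an integer $M$. The arc can be simulated by six arcs with explicit costs and one arc with cost $\varphi(r)$, where $r\ge0$ is its flow. Planarity and treewidth at most three are preserved.*

*Proof.* Shift so that $c=0$. Let the arc be $(s,t)$, and let $B$ be the largest value of $|z|$ allowed by its bounds. Replace it by:

- an arc $(s,s')$ with the original bounds and cost $-M|z|$;
- arcs $(s',p)$, $(q,s')$, $(q,t)$, $(t,p)$ with bounds $[0,B]$ and cost zero;
- a directed path from $p$ to $q$ of two arcs, with bounds $[0,B]$ and costs $Mr$ and $\varphi(r)$.

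Let $y_1,\dots,y_4$ be the flows on the four arcs of cost zero, in the order listed. Conservation gives

$$
z=y_1-y_2=y_3-y_4,\qquad r=y_1+y_4=y_2+y_3 .
$$

If $y_1,y_2>0$, reducing the flow around $s'\to p\to q\to s'$ lowers the cost. The same holds around $t\to p\to q\to t$ if $y_3,y_4>0$. Hence a local optimum has $y_1=y_3=\max\{z,0\}$, $y_2=y_4=\max\{-z,0\}$ and $r=|z|$. These formulas are continuous in $z$ and give total cost $\varphi(|z|)$.

Apart from subdivisions, the edge $s't$ has been replaced by the complete graph on $\{s',t,p,q\}$ with the edge $s't$ removed. This preserves planarity. Attaching the bag $\{s',t,p,q\}$ to a bag containing $s'$ and $t$ preserves treewidth at most three. □

Fix $L=2\nu+2$ and $Z=L2^\nu$. Identify $v\in\{0,1\}^\nu$ with the integer $\sum_iv_i2^{i-1}$. Every integer $z\in[0,Z-1]$ is uniquely of the form $Lv+r$ with $0\le r<L$.

**Definition 2.** *A digit function is a function $h$ on $[0,Z-1]$ that is linear between consecutive integers and satisfies $h(Lv+r)=h_r(v_1,\dots,v_\nu)$, where $h_0,\dots,h_{L-1}$ are given integer polynomials of degree at most three.*

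**Lemma 6.** *An arc whose cost is a digit function can be simulated by a network of polynomial size with explicit costs. Planarity and treewidth at most three are preserved.*

*Proof.* A monomial $w\prod_{i\in I}v_i$ of $h_r$ contributes $w$ on the set

$$
S=\{Lv+r:\ v_i=1\text{ for }i\in I\}=\Big\{c+\sum_{i\notin I}\pm L2^{i-2}\Big\},
$$

where $c$ is an integer because $L$ is even. It contributes zero at the other integers. No two points of $S$ are consecutive, so its contribution on the whole interval is $w\max\{0,1-\operatorname{dist}(z,S)\}$.

Let $a_1>\dots>a_l$ be the integers $L2^{i-2}$, $i\notin I$. Each exceeds the sum of the later ones. Folding $S$ repeatedly about its centre therefore gives

$$
\operatorname{dist}(z,S)=\big|\cdots\big|\,||z-c|-a_1|-a_2\big|\cdots-a_l\big| .
$$

Put the monomials on separate arcs in series. Apply Lemma 5 to each of them $l+1\le\nu+1$ times, with $M=|w|+1$. The innermost arc then has the explicit cost $w\max\{0,1-r\}$. □

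**Example 1.** The distance to $S=\{1,5,9,13\}$ is $\big|\,||z-7|-4|-2\big|$. Three nested rectifiers thus produce four spikes, and each further rectifier can double their number.

### 3.3. PLS-completeness at treewidth three

**Theorem 2.** *Finding a local optimum of the CPLNFP is PLS-complete on planar networks of treewidth at most three, even if every cost has at most two segments.*

*Proof.* Membership was shown after Lemma 3. For hardness, we build a planar generalized network of treewidth at most three whose costs are explicit or are digit functions, and whose integral local optima give locally optimal cuts. Lemmas 6, 4 and 2, applied in this order, then complete the reduction.

As in the reductions of [8], we keep two copies of a cut, one of which holds the objective value while the other changes. Here each copy is a single flow value.

**The functions.** Let $V(v)$ be one plus the weight of the cut $v$. It is a quadratic polynomial with values in $[1,\bar V]$, where $\bar V=1+\sum w_{ij}$. Set

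$$
\kappa=(L-1)Z,\qquad M=\kappa\bar V+2\nu Z+1 .
$$

Let $d_1,\dots,d_{2\nu}$ be the numbers $\pm L2^{i-1}$, $1\le i\le\nu$. For $d_j=\pm L2^{i-1}$, make the following definitions.

- Put $c_j=\pm2i$, with the sign of $d_j$. Then $0<c_jd_j\le\nu Z$.
- Let $v^j$ be $v$ with bit $i$ flipped.
- Put $\chi_j(v)=1-v_i$ if $d_j>0$, and $\chi_j(v)=v_i$ otherwise. If $\chi_j(v)=1$, then $Lv+d_j=Lv^j$.

The convex function

$$
W(z)=|z|+\sum_j|z-d_j|
$$

has slopes $\mp1$ to the left and right of $0$, and slopes $c_j\mp1$ to the left and right of $d_j$. Thus $W$ has the unique minimizer $0$, and $W(z)-c_jz$ has the unique minimizer $d_j$.

Put $R_j(v)=\kappa V(v^j)-c_jd_j-1$, which is positive. On integers $z=Lv+r$, define

$$
H(z)=-ZV(v)\,r(L-r),\qquad \theta(z)=\frac{z(z-1)}2,
$$

$$
J_j(z)=\begin{cases}-\chi_j(v)\,(M+R_j(v)),&r=1,\\0,&r\ne1,\end{cases}
$$

and put $H(Z)=0$. After linear interpolation, these are digit functions. For $\theta$, this uses that $L$ is even. The function $H(z+1)$ is also a digit function, since it equals $-ZV(v)(r+1)(L-r-1)$ for every $r$, including $r=L-1$.

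We need two differences. First,

$$
F(z):=H(z+1)-H(z)=ZV(v)(2r+1-L),
$$

so $|F|\le\kappa\bar V$ and $F(Lv)=-\kappa V(v)$. Second, $Q_j(z):=M+J_j(z+1)-J_j(z)$ satisfies

$$
Q_j(z)=-R_j(v)\ \text{ if }z=Lv\text{ and }\chi_j(v)=1,\qquad Q_j(z)\ge M\ \text{ otherwise.}
\tag{3.1}
$$

**The network.** All supplies are zero. There are:

- an upper rail $o\to\alpha_1\to\dots\to\alpha_{2\nu}\to o'$;
- a lower rail $o'\to\beta_{2\nu}\to\dots\to\beta_1\to o$;
- rungs $(\beta_j,\alpha_j)$ with bounds $[0,1]$;
- a return arc $(o',o)$ with bounds $[-Z,Z]$.

All rail arcs have bounds $[0,Z-1]$. The network is planar. Deleting $o$ leaves an outerplanar graph, so its treewidth is at most three.

Number the arcs of each rail $0,\dots,2\nu$, starting at $o$. Let $t_j$ be the flow on rung $j$, and put $g_0=0$, $g_j=t_1+\dots+t_j$ and $g=g_{2\nu}$. A circulation carries $\xi+g_j$ on upper arc $j$, carries $\zeta+g_j$ on lower arc $j$, and carries $\xi-\zeta$ on the return arc, for some $\xi$ and $\zeta$.

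Put $P_j=-c_j\theta$ and $P'_j=c_j\theta+J_j$ for $1\le j\le2\nu$, and let both be zero for $j=0$ and $j=2\nu+1$. The costs are as follows.

- Upper arc $j$ costs $P_j-P_{j+1}$. In addition, upper arc $0$ costs $H(z+1)$ and upper arc $2\nu$ costs $-H(z)$.
- Lower arc $j$ costs $P'_j-P'_{j+1}$.
- Rung $j$ costs $Mt_j$.
- The return arc costs $W$.

The rail costs telescope, and $\theta(z+1)-\theta(z)=z$. Hence an integral flow has total cost

$$
E=W(\xi-\zeta)+H(\xi+1)-H(\xi+g)+\sum_jt_j\big[Q_j(\zeta+g_{j-1})-c_j(\xi-\zeta)\big].
\tag{3.2}
$$

Consider an integral local optimum. Each move below changes every arc flow by $0$ or $\pm1$. The cost is linear along such a move, so no feasible move can decrease $E$.

**Step 1: at most one rung is used, and it is good.** Call a used rung $j$ *good* if the first case of (3.1) holds at $\zeta+g_{j-1}$, and *bad* otherwise. The arguments $\zeta+g_{j-1}$ of the used rungs are $g\le2\nu<L$ consecutive integers. Thus at most one used rung is good.

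Suppose that the last used rung is bad. Emptying it while keeping $\xi$ and $\zeta$ fixed changes $E$ by at most

$$
-M+2\nu Z+F(\xi+g-1)<0 .
$$

Suppose that the first used rung is bad. Empty it and increase both $\xi$ and $\zeta$ by one. This is feasible, and it leaves $\xi-\zeta$, $\xi+g$ and the arguments of all other used rungs unchanged. The change in $E$ is at most

$$
-M+2\nu Z+F(\xi+1)<0 .
$$

So the first and last used rungs are both good, which proves the claim.

**Step 2: no rung is used.** Suppose that rung $j$ is the only used rung. By Step 1, $\zeta=Lv$ with $\chi_j(v)=1$. The two terms in $H$ cancel, so

$$
E=W(\xi-\zeta)-c_j(\xi-\zeta)-R_j(v).
$$

The variable $\xi$ may range over $[0,Z-2]$, which contains $\zeta+d_j=Lv^j$. By convexity, $\xi=Lv^j$. Hence $E=W(d_j)-\kappa V(v^j)+1$. Emptying the rung gives the smaller cost $W(d_j)+F(Lv^j)=W(d_j)-\kappa V(v^j)$, a contradiction.

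**Step 3: the flow encodes a locally optimal cut.** Now $E=W(\xi-\zeta)+F(\xi)$, so $\zeta=\xi$. Write $\xi=Lv+r$. If $r>0$, decreasing $\xi$ by one changes $E$ by $1-2ZV(v)<0$. Therefore $\xi=\zeta=Lv$.

Suppose that flipping some bit improves $v$. Then there is a $j$ with $\chi_j(v)=1$ and $V(v^j)\ge V(v)+1$. Filling rung $j$ is feasible and changes $E$ by

$$
-R_j(v)+\kappa V(v)\le-\kappa+\nu Z+1<0 .
$$

This is a contradiction, so $v$ is a locally optimal cut. □

## 4. Networks without active arcs

The instances of Theorem 2 rely on degenerate vertices and active arcs. We now exclude active arcs, and the hard instances of this section will also be nondegenerate.

**Definition 3.** *The class $\mathcal S_l$ consists of the instances such that:*

1. *the network is acyclic, has one supply node, and all capacities exceed the supply;*
2. *no vertex of the feasible domain has an active arc;*
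3. *the costs along any directed path have at most $l$ breakpoints in total.*

On these classes the problem is in PLS. Given a vertex, solve its associated linear NFP. By Property 1, this either certifies a local optimum or gives a cheaper vertex. It is also one iteration of DCUP.

### 4.1. One breakpoint per path

**Theorem 3.** *On $\mathcal S_1$, a local optimum can be found with at most $m+1$ shortest path tree computations.*

*Proof.* Apply Lemma 2. For every choice of segments, shortest paths from the source are then unique, and the linear NFP is solved by sending each demand along its shortest path. Each nonlinear arc $a$ has one breakpoint $\lambda_a$, where its slope drops by some $\Delta_a>0$.

Start with the first segment on every arc. Examine each nonlinear arc once, in order of nonincreasing $\Delta_a$. When examining $a$, solve the current linear NFP, and switch $a$ to its second segment if its flow exceeds $\lambda_a$. Let $x$ solve the final linear NFP.

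Suppose that $a$ was not switched. Paths through $a$ contain no other nonlinear arc, so their lengths never changed, while other paths only became shorter. A final shortest path through $a$ was therefore already shortest when $a$ was examined. By condition 2, it follows that $x_a<\lambda_a$.

Suppose that $a$ was switched. From its examination onwards, paths through $a$ became shorter by $\Delta_a$, and all other paths by at most $\Delta_a$. A shortest path through $a$ therefore remained shortest, and $x_a>\lambda_a$.

Thus $x$ has no active arc and solves its associated linear NFP. Property 1 applies. □

### 4.2. Two breakpoints per path

**Theorem 4.** *Finding a local optimum is PLS-complete on $\mathcal S_2$, even if every vertex is nondegenerate and every cost has at most two segments.*

*Proof.* Each max-cut vertex will be a supply point with a high and a low price. A Boolean circuit, built from further supply points, will break the near-ties between these prices so that an improving flip cannot be overlooked. The circuit must read the cut using very little flow and act on it using a large flow. The second breakpoint provides this amplification.

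**The circuit.** Scale the weights $w_{ij}$ to multiples of $10$, and let $D_i$ be the weighted degree of $i$. Call $i$ *unhappy* in $v$ if its cut edges weigh less than $D_i/2$. Define $s=\Gamma(v)\in\{0,1\}^\nu$ as follows. If $i$ is the first unhappy vertex, put

$$
s_i=1-v_i,\qquad s_j=v_i\quad(j\ne i).
$$

If no vertex is unhappy, put $s=0$.

Compute $\Gamma$ by a polynomial-size circuit of NAND gates with one or two inputs. Arrange that output $s_i$ is produced by a NOT gate $\gamma_i$ that feeds nothing, and that every other gate, called *inner*, feeds some gate. Arrange also that each input $i$ feeds exactly one gate, which begins an even chain of inner NOT gates.

Assign integer weights backwards through the circuit. Put $\omega_{\gamma_i}=D_i+6$. For an inner gate $\gamma$, put

$$
O_\gamma=\sum_{\text{wires }\gamma\to\gamma'}\omega_{\gamma'},\qquad \omega_\gamma=\lfloor O_\gamma/2\rfloor+1 .
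$$

These numbers have polynomial length. Moving one gate backwards along a chain replaces $\omega-2$ by at most $(\omega-2)/2$. We can therefore choose the input chains of polynomial length so that their first gates have weight $1$ or $2$.

Number the $T$ inner gates topologically, and give the $j$-th the scale $\sigma=8^{T+1-j}\nu$. Give every input the scale $\sigma=8^{T+1}\nu$.

**The network.** There is a source $o$, and there is a node of demand one for each gate and each input. They are joined by the following tree.

| Arc | Slopes | Breakpoints |
|---|---|---|
| $(o,\gamma)$, $\gamma$ inner | $2\sigma_\gamma,\ \sigma_\gamma,\ 0$ | $O_\gamma+\frac32,\ 2O_\gamma+\frac32$ |
| $(o,\gamma_i)$ | $\nu,\ 0$ | $\omega_{\gamma_i}+\frac12$ |
| $(\gamma_i,i)$ | $2\sigma_i+i-1,\ i-1$ | $D_i/2+\frac32$ |

A *customer* is a demand node with two entering linear arcs and no other arcs. Add the following customers.

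- For each edge $ij$, add one of demand $w_{ij}$, joined from $i$ and from $j$ at cost zero.
- For each wire $h\to\gamma$, add two of demand $\omega_\gamma$. Both are joined from $h$ at cost zero. They are joined from $\gamma$ at unit costs $\sigma_h/2$ and $3\sigma_h/2$, respectively.

The source supplies the total demand, and all capacities exceed it and all breakpoints.

The feasible domain is affinely a cube, with one coordinate per customer. At a vertex, each customer uses exactly one arc and all tree arcs carry positive flow. The positive arcs thus form a spanning tree, and the vertex is nondegenerate. Its flows are integers, so no arc is active. Every directed path has at most two breakpoints.

Splitting each three-segment arc into two arcs in series, and doubling all flow data, gives an equivalent integer instance with the properties in the theorem. We analyse the instance as described above.

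**The linear NFPs.** Fix any choice of segments. Put $v_i=1$ if $(\gamma_i,i)$ uses its second segment, and $s_i=1$ if $(o,\gamma_i)$ does; otherwise put them equal to zero. The *level* of an inner gate is $\ell_\gamma=0,1,2$ for its first, second or third segment. The level of an input is $\ell_i=2v_i$.

The *price* of a tree node is the sum of the chosen slopes from $o$ to it. An inner gate has price $(2-\ell_\gamma)\sigma_\gamma$, and input $i$ has price

$$
\pi_i=(2-\ell_i)\sigma_i+\nu(1-s_i)+i-1 .
$$

The $\pi_i$ are distinct modulo $\nu$. They are ordered first by $v_i$ and then by $s_i$, with the value $1$ being cheaper in both cases.

For a wire $h\to\gamma$, the price of $\gamma$ lies in $[0,\sigma_h/4]$. The price of $h$ exceeds $(2-\ell_h)\sigma_h$ by a number in the same interval. Hence exactly $\ell_h$ of the wire's two customers prefer $h$, and neither is indifferent.

The linear NFP therefore has a unique optimal flow. Put $I_\gamma=\omega_\gamma\sum_{h\to\gamma}(2-\ell_h)$, and let $\Sigma_i$ be the weight of the edges $ij$ with $\pi_j>\pi_i$. The flows on the tree are

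$$
\begin{aligned}
x_{o\gamma}&=1+O_\gamma\ell_\gamma+I_\gamma &&(\gamma\text{ inner}),\\
x_{\gamma_ii}&=1+\omega\ell_i+\Sigma_i &&(\omega\in\{1,2\}),\\
x_{o\gamma_i}&=1+x_{\gamma_ii}+I_{\gamma_i}.
\end{aligned}
\tag{4.1}
$$

Here $\omega$ is the weight of the gate fed by $i$. Since $\Sigma_i$ and $D_i/2$ are multiples of $5$, the flow $x_{\gamma_ii}$ lies outside its chosen segment exactly when

$$
\big(v_i=1\text{ and }\Sigma_i<D_i/2\big)\quad\text{or}\quad\big(v_i=0\text{ and }\Sigma_i>D_i/2\big).
\tag{4.2}
$$

**Local optima.** Let $x$ be a local optimum, and choose segments associated with it. By Property 1, $x$ satisfies (4.1).

We show in topological order that each inner gate has level $0$ or $2$ and computes NAND, with level $2$ representing true. If all its predecessors have level $2$, then $I_\gamma=0$. The flow $1+O_\gamma\ell_\gamma$ would lie below the chosen segment if $\ell_\gamma$ were $1$ or $2$. Hence $\ell_\gamma=0$.

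Otherwise some predecessor has level $0$, and $I_\gamma\ge2\omega_\gamma\ge O_\gamma+1$. The flow is at least $2+O_\gamma(\ell_\gamma+1)$, which would lie above the chosen segment if $\ell_\gamma$ were $0$ or $1$. Hence $\ell_\gamma=2$.

At an output gate, $1+x_{\gamma_ii}\le\omega_{\gamma_i}$, while $I_{\gamma_i}$ is $0$ or $2\omega_{\gamma_i}$. Thus $s_i$ is the negation of its predecessor. We conclude that $s=\Gamma(v)$.

Suppose that $i$ is the first unhappy vertex of $v$. If $v_i=1$, the definition of $\Gamma$ makes $i$ the most expensive vertex on its side of the cut. Then $\Sigma_i$ is the weight of its cut edges, which is below $D_i/2$. If $v_i=0$, then $i$ is the cheapest vertex on its side. Then $\Sigma_i$ is the weight of its uncut edges, which is above $D_i/2$.

In both cases (4.2) holds, contradicting the choice of segments. Hence $v$ is a locally optimal cut. □

### 4.3. The number of iterations of DCUP

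DCUP starts from a choice of segments. It repeatedly solves the linear NFP and selects the segments containing the resulting flow, until the selection no longer changes. The following bound needs no complexity assumption.

**Corollary 1.** *There are a constant $c>0$ and an infinite family of nondegenerate instances in $\mathcal S_2$ on which DCUP, from a suitable initial choice of segments, takes at least $2^{m^c}$ iterations.*

*Proof.* In the network of Theorem 4, one iteration flips exactly the bits $v_i$ satisfying (4.2). We perform these flips one at a time, keeping the prices of this iteration fixed.

First flip the bits equal to $1$, in order of decreasing price. When $i$ is flipped, every vertex on the other side has a higher price. Its cut edges therefore weigh at most $\Sigma_i<D_i/2$.

Then flip the remaining bits, in order of increasing price. When $i$ is flipped, every vertex on the other side has a lower price. Its cut edges therefore weigh at most $D_i-\Sigma_i<D_i/2$.

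Thus an iteration amounts to at most $\nu$ improving flips. DCUP stops only at a local optimum, hence only at a locally optimal cut. There are max-cut instances and initial cuts from which every sequence of improving flips to a local optimum has length exponential in a fixed positive power of the input length [8, 23]. Start DCUP from segments representing such a cut. □

## 5. General networks

If both degeneracy and unbounded treewidth are allowed, even small data do not help. The construction below follows the negative-cycle hardness of Arkin and Papadimitriou [14]. We pass from testing to finding by homogeneity, in the spirit of [12].

**Theorem 5.** *Finding a local optimum of the CPLNFP is NP-hard, even if $C\le2$, $U\le2$ and every cost has at most two segments.*

*Proof.* Take a 3-CNF formula. For each occurrence $e$ of a literal, create an arc $(p_e,q_e)$ with bounds $[-1,1]$ and cost $-2|z|$. Take a chain of junction nodes with one stage for each variable and one for each clause. The two junctions of a stage are joined by the following routes.

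- A variable has one route for each truth value. It passes successively through all occurrences made false by that value, each from $p_e$ to $q_e$.
- A clause has one route for each of its occurrences. It passes through that occurrence from $q_e$ to $p_e$.

The connecting arcs of the routes have bounds $[0,1]$. Their unit cost is $2$ if they enter some $p_e$ or $q_e$, and $0$ otherwise. Add a return arc from the last junction to the first, with bounds $[0,1]$ and unit cost $-1$. All supplies are zero. Shifting the occurrence arcs gives the form (1.1).

Consider a cycle that is a feasible flow. Each traversal of an occurrence arc is immediately preceded by an arc of cost $2$. If some arc of cost $2$ is not followed by such a traversal, the cycle costs at least $1$. Otherwise it follows the routes through all stages, uses the return arc and costs $-1$. Since the cycle is simple, the occurrence it selects in each clause is true under the values it selects. Conversely, every satisfying assignment gives such a cycle.

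Let $x$ be a local optimum. If $x=0$, there is no feasible cycle of negative cost, so the formula is unsatisfiable. If $x\ne0$, then $f(x)\le0$, because $(1-\varepsilon)x$ is feasible and costs $(1-\varepsilon)f(x)$. The cost is additive over a conforming decomposition of $x$, so some cycle in it has nonpositive cost. That cycle costs $-1$, and the formula is satisfiable. Thus any local optimum decides satisfiability. □

## 6. Conclusion

A polynomial local optimality condition for the CPLNFP does not lead to a polynomial method for finding local optima, unless every problem in PLS is polynomially solvable. This is already true for nondegenerate single-source uncapacitated networks without active arcs and with two breakpoints per path. With degeneracy allowed, it is true for planar networks of treewidth three.

On the positive side, local optima can be found in polynomial time on $\mathcal S_1$, and on networks of bounded treewidth with polynomially bounded slopes or capacities.

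Two cases with binary data are not settled here: series-parallel networks, and networks of bounded treewidth in which no vertex has an active arc.

## References

1. S. Ahmed, Q. He, S. Li, G. L. Nemhauser, On the computational complexity of minimum-concave-cost flow in a two-dimensional grid, arXiv:1602.08515.
2. G. Gallo, C. Sodini, Adjacent extreme flows and application to min concave cost flow problems, *Networks*, **9** (1979), 95–121.
3. G. M. Guisewite, P. M. Pardalos, Algorithms for the single-source uncapacitated minimum concave-cost network flow problem, *J. Global Optim.*, **1** (1991), 245–265.
4. D. Kim, P. M. Pardalos, Dynamic slope scaling and trust interval techniques for solving concave piecewise linear network flow problems, *Networks*, **35** (2000), 216–222.
5. A. Nahapetyan, P. M. Pardalos, A bilinear relaxation based algorithm for concave piecewise linear network flow problems, *J. Ind. Manag. Optim.*, **3** (2007), 71–85.
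6. Z. Nie, S. Wang, X. Huang, A polynomial local optimality condition for the concave piecewise linear network flow problem, *AIMS Math.*, **6** (2021), 2094–2113.
7. D. S. Johnson, C. H. Papadimitriou, M. Yannakakis, How easy is local search?, *J. Comput. Syst. Sci.*, **37** (1988), 79–100.
8. A. A. Schäffer, M. Yannakakis, Simple local search problems that are hard to solve, *SIAM J. Comput.*, **20** (1991), 56–87.
9. A. Fabrikant, C. H. Papadimitriou, K. Talwar, The complexity of pure Nash equilibria, *Proc. STOC*, 2004, 604–612.
10. S. Brauer, Complexity of single-swap heuristics for metric facility location and related problems, arXiv:1612.01752.
11. A. Kaznatcheev, W. Volgering, All ascents exponential from valued constraint graphs of pathwidth three, arXiv:2601.16156.
12. A. A. Ahmadi, J. Zhang, On the complexity of finding a local minimizer of a quadratic function over a polytope, *Math. Program.*, **195** (2022), 783–792.
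13. I. Anagnostides, I. Panageas, J. Yan, The complexity of Nash equilibrium in network congestion and coordination games, arXiv:2609.33225.
14. E. M. Arkin, C. H. Papadimitriou, On negative cycles in mixed graphs, *Oper. Res. Lett.*, **4** (1985), 113–116.
15. Z. Király, Shortest paths in nearly conservative digraphs, arXiv:1409.7033.
16. R. K. Ahuja, T. L. Magnanti, J. B. Orlin, *Network Flows: Theory, Algorithms, and Applications*, Prentice Hall, 1993.
17. H. L. Bodlaender, A linear-time algorithm for finding tree-decompositions of small treewidth, *SIAM J. Comput.*, **25** (1996), 1305–1317.
18. D. S. Hochbaum, J. G. Shanthikumar, Convex separable optimization is not much harder than linear optimization, *J. ACM*, **37** (1990), 843–862.
19. I. Ekeland, On the variational principle, *J. Math. Anal. Appl.*, **47** (1974), 324–353.
20. B. W. Lamar, A method for solving network flow problems with general non-linear arc costs, In: *Network Optimization Problems: Algorithms, Applications and Complexity*, World Scientific, 1993.
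21. N. Zadeh, A bad network problem for the simplex method and other minimum cost flow algorithms, *Math. Program.*, **5** (1973), 255–266.
22. Y. Disser, M. Skutella, The simplex algorithm is NP-mighty, *ACM Trans. Algorithms*, **15** (2019), Article 5.
23. B. Monien, T. Tscheuschner, On the power of nodes of degree four in the local max-cut problem, *Proc. CIAC*, 2010, 264–275.
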